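# A Necessary and Sufficient Condition for Additive Lévy Noise to Replace Convexity in Long-term Average Control Problems

Claude

*Autonomous unpublished manuscript*

Abstract— **Let a process be driven by additive Lévy noise in $\mathbb R^d$ with characteristic exponent $\psi$ and be controlled through a bounded drift. The condition $\liminf_{|\xi|\to\infty}\operatorname{Re}\psi(\xi)/|\xi|>0$ is shown to be equivalent to each of three properties. First, every feasible constrained long-term average problem with finite value, compact action space and data periodic in time and space has a stationary optimal solution with a strict feedback control, without convexity. Second, the stochastic equation has a weak solution for every bounded Borel drift $b(t,x)$. Third, Krylov's estimate holds for all bounded adapted drifts. No symmetry, scaling or moment assumption is made on the noise. For symmetric noise, the first two equivalences also hold with time-independent data. When the condition fails, there is a two-action problem with smooth cost whose stationary optimal solutions must chatter on a Lebesgue null set.**

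## I. Introduction

Suppose a decision maker selects the drift of the process

$$X(t)=X(0)+\int_0^t b(s,X(s),u(s))\,ds+Z(t),\tag{1}$$

in which $Z$ is a Lévy process in $\mathbb R^d$. The aim is to minimize a long-term average cost subject to finitely many budget constraints. Compactness produces an optimal relaxed control. Dufour and Stockbridge [7], extending Haussmann and Lepeltier [9], show that it can be replaced by a strict feedback control when the attainable drifts and cost rates form a closed convex set at each state.

Convexity excludes even a choice between two drifts. In the absence of noise it cannot simply be dropped, since the velocities $\pm1$ can hold the state at a point only by chattering. With nondegenerate Brownian noise it is not needed [1]. This paper determines exactly which Lévy noises make it unnecessary.

A strict feedback control is in general only measurable. The question is therefore tied to an older one: for which $Z$ does

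$$X(t)=x+\int_0^t b(s,X(s))\,ds+Z(t)\tag{2}$$

have a weak solution for every bounded Borel $b$? The two questions turn out to have the same answer. Write $\mathbb E e^{i\xi\cdot Z(t)}=e^{-t\psi(\xi)}$.

*Condition 1.1:* $\displaystyle\liminf_{|\xi|\to\infty}\ \operatorname{Re}\psi(\xi)/|\xi|>0$.

The closest earlier results are one-dimensional. Tanaka, Tsuchiya and Watanabe [19], for time-independent $b$, and Kurenok [14], for time-dependent $b$, solve (2) when $\operatorname{Re}\psi(\xi)/|\xi|\to\infty$. In higher dimensions the theory has concentrated on stable and stable-like noise; see [20] and [11] for measurable and singular drifts, and [3] for Hölder drifts when the index is below one. For Cauchy noise, which lies on the boundary of Condition 1.1, Komatsu [12] treats continuous drifts and Silvestre [18] proves Hölder estimates for bounded ones. Here the boundary case is included for drifts of any size, the dimension and the Lévy process are arbitrary, and the condition is proved to be necessary.

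Several ideas in the proofs have precedents. Smoothing the forward equation by a kernel that preserves its form underlies the recent kinetic Krylov estimates of Hao and Zhang [8]; see also [17], [21]. The principle that a measure satisfying an elliptic constraint cannot concentrate where its direction is nearly constant is due to De Philippis and Rindler [4]. Integration by parts in a harmonic extension is a known device for commutator estimates [16]. The use of extreme points to handle constraints goes back to Dubins [5]; see [1] and [6] for diffusions and for atomless Markov decision processes. The new point in the sufficiency proof is that the noise enters through one quadratic form only, so that no information about its transition densities is required.

Sections I-A and I-B give the model and the main results. Section II proves a density estimate and solves (2). Section III establishes the existence of a strict optimal control. Section IV shows that Condition 1.1 is necessary, and Section V contains examples.

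### A. Formulation

The data of the control problem are $2\pi$-periodic in time and in each state variable. Let $\mathbb T=\mathbb R/2\pi\mathbb Z$ and $E=\mathbb T\times\mathbb T^d$. Points of $E$ are written $z=(x_0,x)$, where $x_0$ is the clock, and $dz$ is normalized Lebesgue measure. The symbols $\nabla$ and $\Delta$ refer to $x$, and $\partial_0$ refers to $x_0$. Set $\mathscr D=C^\infty(E)$.

**Dynamics.** Let $L$ be the generator of the Lévy process $(t,Z(t))$ on $E$, so that

$$Le^{i\omega\cdot z}=-\Psi(\omega)e^{i\omega\cdot z},\qquad \Psi(\omega)=\psi(\xi)-i\xi_0,\qquad \omega=(\xi_0,\xi)\in\mathbb Z^{1+d}.$$

We use the standard facts [2] that $\sqrt{|\Psi|}$ and $\sqrt{\operatorname{Re}\psi}$ are even, continuous and subadditive. In particular, $|\Psi(\omega)|\le C(1+|\omega|^2)$.

Let $U$ be a compact metric space and let $b:E\times U\to\mathbb R^d$ be continuous. The controlled generator is

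$$Af(z,u)=Lf(z)+b(z,u)\cdot\nabla f(z).$$

A relaxed solution is a progressively measurable pair $(Y,\Lambda)$, with values in $E\times\mathscr P(U)$, for which

$$f(Y(t))-\int_0^t\int_UAf(Y(s),u)\,\Lambda_s(du)\,ds$$

is a martingale for every $f\in\mathscr D$. It is *strict* if $\Lambda_s$ is a point mass for almost every $s$, almost surely. A solution of (1) gives a strict solution with $Y(t)=(t,X(t))$ modulo $2\pi$.

**Cost and constraints.** Let $c,F_1,\dots,F_m:E\times U\to[0,\infty]$ be lower semi-continuous, and let $\lambda_1,\dots,\lambda_m\in\mathbb R_+$, where $m\ge0$. The criterion is

$$\limsup_{t\to\infty}\ t^{-1}\,\mathbb E\int_0^t\int_U c(Y(s),u)\,\Lambda_s(du)\,ds,$$

and the corresponding average of $F_i$ may not exceed $\lambda_i$. The initial distribution is free.

### B. The Linear Program and the Main Results

Let $\mathscr K$ be the set of $\mu\in\mathscr P(E\times U)$ such that $\int Af\,d\mu=0$ for all $f\in\mathscr D$. By [15] and [7, Theorem 1.4], when the value is finite the control problem is equivalent to

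$$\text{minimize }\int c\,d\mu\quad\text{over }\mu\in\mathscr K\text{ with }\int F_i\,d\mu\le\lambda_i,\ i=1,\dots,m.\tag{3}$$

Moreover, each $\mu(dz\times du)=\mu_E(dz)\eta(z,du)$ in $\mathscr K$ is realized by a stationary relaxed solution in which $Y(t)$ has law $\mu_E$ and $\Lambda_t=\eta(Y(t),\cdot)$ [15, Theorem 2.2].

Call $\mu$ *strict* if it is concentrated on the graph of a Borel map $u^*:E\to U$. A strict optimal measure thus yields a stationary optimal solution with the strict feedback control $u^*$.

*Theorem 1.2:* For every Lévy process $Z$ in $\mathbb R^d$, the following are equivalent.

(i) Condition 1.1 holds.

(ii) For every $B<\infty$ there are $q\in(1,\infty)$ and $C<\infty$ with the following property. Let $Z$ be an $\{\mathscr F_t\}$-Lévy process, let $X(0)$ be $\mathscr F_0$-measurable, and let $X(t)=X(0)+\int_0^t\beta(s)\,ds+Z(t)$ with $\beta$ progressively measurable and $|\beta|\le B$. Then, for all Borel $f\ge0$,

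$$\mathbb E\int_0^\infty e^{-t}f(t,X(t))\,dt\le C\,\|f\|_{L^q(\mathbb R_+\times\mathbb R^d)}.$$

(iii) Equation (2) has a weak solution for every bounded Borel $b:\mathbb R_+\times\mathbb R^d\to\mathbb R^d$ and every $x\in\mathbb R^d$.

(iv) For all data as in Section I-A for which (3) has a feasible measure of finite cost, (3) has a strict optimal measure.

When the data do not depend on time, the clock can be deleted and the problem posed on $\mathbb T^d$. We call this the *autonomous* problem.

*Theorem 1.3:* Condition 1.1 implies (iv) for autonomous problems, with $u^*$ a function of $x$ alone. Conversely, suppose that for some constant $C$

$$|\operatorname{Im}\psi(\xi)|\le C\big(1+|\xi|+\operatorname{Re}\psi(\xi)\big),\qquad\xi\in\mathbb R^d,\tag{4}$$

as is the case for symmetric $Z$. Then Condition 1.1 follows from (iv) for autonomous problems, and also from (iii) for time-independent drifts.

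## II. A Density Estimate

Condition 1.1 says that there are $\kappa>0$ and $K<\infty$ with

$$\operatorname{Re}\psi(\xi)\ge\kappa|\xi|-K.\tag{5}$$

We assume (5) in this section and the next. The letter $C$ denotes constants depending only on $d,\kappa,K$ and the drift bound $B$.

Let $P_s=\exp(-s\sqrt{-\Delta})$ be the Poisson semigroup in the variable $x$, and put $D=(\partial_s,\nabla)$. The kernel $p_s$ is the periodized Cauchy density. It satisfies $|Dp_s|\le Cp_s/s$ for all $s>0$ and $p_s\le Cs^{-d}$ for $s\le1$. For $s\ge1$ it satisfies $p_s\le C$ and $|Dp_s|\le Ce^{-s}p_s$.

*Proposition 2.1:* Let $\mu,\nu\in\mathscr P(E)$ and $\alpha\in\{0,1\}$, and let $\beta:E\to\mathbb R^d$ be Borel with $|\beta|\le B$. Suppose that

$$\int(Lf+\beta\cdot\nabla f)\,d\mu=\alpha\int f\,d(\mu-\nu),\qquad f\in\mathscr D.\tag{6}$$

(a) The measure $\mu$ has a density $\rho$ with $\|\rho\|_{p}\le C$, where $p>1$ depends only on $d,\kappa,K,B$.

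(b) For every continuous $\bar\beta:E\to\mathbb R^d$ and $0<r\le1$,

$$\|\rho-P_{2r^2}\rho\|_1^2\le C\big(\|\beta-\bar\beta\|_{L^2(\mu)}+\varpi(r)\big),$$

where $\varpi$ depends only on $\bar\beta$ and $\varpi(r)\to0$ as $r\to0$.

*Proof:* Taking $f$ to be a function of $x_0$ shows that the distributional derivative of the $x_0$-marginal of $\mu$ has total variation at most $2$. This marginal therefore has a density bounded by $C$.

Convolve $\mu$, $\beta\mu$ and $\nu$ with the heat kernel of $E$ at time $\delta$, and write the results as $\mu^\delta$, $\beta^\delta\mu^\delta$ and $\nu^\delta$. These satisfy (6), and $|\beta^\delta|\le B$. By Jensen's inequality,

$$\limsup_{\delta\to0}\|\beta^\delta-\bar\beta\|_{L^2(\mu^\delta)}\le\|\beta-\bar\beta\|_{L^2(\mu)}.\tag{7}$$

It is thus enough to prove the estimates when $\rho$, $\beta$ and $\nu$ are smooth and $\rho>0$.

Define

$$\rho_s=P_s\rho,\qquad \beta_s=P_s(\beta\rho)/\rho_s,\qquad \nu_s=P_s\nu .$$

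Each of these triples satisfies (6), and $|\beta_s|\le B$. For $s\le1$ we have $\rho_s\le Cs^{-d}$. For $s\ge1$ we have $\rho_s\le C$, $|D\rho_s|\le Ce^{-s}\rho_s$ and $|D\beta_s|\le Ce^{-s}$.

Let $1\le p\le1+1/(4d)$. The constants below do not depend on $p$. Put $\ell(y)=\int_1^y w^{p-2}\,dw$ and

$$R(s)=\int\rho_s^{p-2}|D\rho_s|^2\,dz,\qquad G(s)=\int\rho_s^{p}\,|D\beta_s|^2\,dz,\qquad I=\int_0^\infty sR(s)\,ds<\infty .$$

*Step 1: two convex functions of $s$.* Let

$$H(s)=p^{-1}\int\rho_s\,\ell(\rho_s)\,dz,\qquad \Theta(s)=\int\rho_s^p\,|\beta_s|^2\,dz .$$

Since $\rho_s$ is harmonic in $(s,x)$, we have $H''=R$. Hence $I=H(0)-H(\infty)$ with $H(\infty)\le C$, and

$$\int\rho^p\,dz=1+p(p-1)H(0)\le C+2(p-1)I.\tag{8}$$

The function $\beta_s\rho_s$ is also harmonic. Dropping the subscript $s$, we obtain

$$(\partial_s^2+\Delta)(\rho^p|\beta|^2)=2\rho^p|D\beta|^2+2(p-1)\rho^{p-1}D\rho\cdot D|\beta|^2+p(p-1)\rho^{p-2}|D\rho|^2|\beta|^2 .$$

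The middle term is at least $-\rho^p|D\beta|^2-4(p-1)^2\rho^{p-2}|D\rho|^2|\beta|^2$, and $4(p-1)\le p$. Thus $\Theta''\ge G$. Integrating twice gives, for $r>0$,

$$\int_0^\infty(s\wedge r)R\,ds=H(0)-H(r),\qquad \int_0^\infty(s\wedge r)G\,ds\le\Theta(0)-\Theta(r).\tag{9}$$

*Step 2: the contribution of the noise.* Fix $s\le1$ and put $g=\rho_s^{p/2}$. For $y,y'>0$,

$$y\big(\ell(y)-\ell(y')\big)-\frac{y^p-y'^p}{p}=\int_{y'}^y(y-w)w^{p-2}\,dw\ \ge\ \frac1p\big(y^{p/2}-y'^{p/2}\big)^2 .$$

To see the inequality, write its right side as $\int_{y'}^yw^{p/2-1}(y^{p/2}-w^{p/2})\,dw$ and use $|(y/w)^{p/2}-1|\le|y/w-1|$.

Take $y=\rho_s(z)$ and $y'=\rho_s(z+(t,Z(t)))$, integrate in $z$ and take expectations. The term $y^p-y'^p$ contributes zero. Dividing by $t$ and letting $t\to0$ yields

$$-\int\rho_s\,L\ell(\rho_s)\,dz\ \ge\ \sum_\omega\operatorname{Re}\psi(\xi)\,|\hat g(\omega)|^2\ \ge\ \kappa\sum_\omega|\xi|\,|\hat g(\omega)|^2-K\int\rho_s^p\,dz .\tag{10}$$

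We claim that

$$sR(2s)\le C\sum_\omega|\xi|\,|\hat g(\omega)|^2.\tag{11}$$

Fix $z$ and let $\bar g=P_sg(z)$. The kernel $Dp_s$ has integral zero and is bounded by $Cp_s/s$. At the point $z$, therefore,

$$|D\rho_{2s}|^2\le Cs^{-2}\big(P_s|g^{2/p}-\bar g^{2/p}|\big)^2\le Cs^{-2}\,P_s\big((g-\bar g)^2\big)\,P_s\big((g+\bar g)^{4/p-2}\big).$$

By Jensen's inequality the last factor is at most $C\rho_{2s}^{2-p}$. Integration gives $R(2s)\le Cs^{-2}(\|g\|_2^2-\|P_sg\|_2^2)$. Now (11) follows from $1-e^{-2s|\xi|}\le2s|\xi|$.

*Step 3: the contribution of the drift.* Use $f=\ell(\rho_s)$ in the equation (6) satisfied by $(\rho_s,\beta_s,\nu_s)$:

$$-\int\rho_sL\ell(\rho_s)\,dz=J(s)+\alpha\int\ell(\rho_s)(\nu_s-\rho_s)\,dz,\qquad J(s)=\frac1p\int\beta_s\cdot\nabla(\rho_s^p)\,dz .$$

We have $\int\rho_s\ell(\rho_s)\,dz\ge0$, $\rho_s\le Cs^{-d}$ and $d(p-1)\le1/4$. Hence both the term containing $\alpha$ and $K\int\rho_s^p\,dz$ are at most $Cs^{-1/2}$.

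Next, $J(\infty)=0$, and integration by parts in $x$ gives

$$J'(s)=\frac1p\int\big[\partial_s\beta_s\cdot\nabla(\rho_s^p)-(\operatorname{div}\beta_s)\,\partial_s(\rho_s^p)\big]\,dz .$$

Thus $|J'|\le C\sqrt{RG}$. Only derivatives of $\beta_s$ occur here, which is why the drift need not be small. Together with (10) and (11), this shows that

$$sR(2s)\le C\int_s^\infty\sqrt{RG}\,ds'+Cs^{-1/2},\qquad 0<s\le1 .$$

Integrate over $s\in(0,r)$ with $r\le1$, and apply the Cauchy–Schwarz inequality and (9). The result is

$$\int_0^{2r}sR\,ds\le C\sqrt I\,\big(\Theta(0)-\Theta(r)\big)^{1/2}+C\sqrt r .\tag{12}$$

*Step 4: proof of (a).* Take $r=1$. Since $\int_2^\infty sR\,ds\le C$ and $\Theta(0)\le B^2\int\rho^p\,dz$, (8) and (12) give

$$I\le C\sqrt I\,\big(1+(p-1)I\big)^{1/2}+C .$$

Therefore $I\le C$ whenever $p-1\ge0$ is sufficiently small. Then (8) proves (a).

*Step 5: proof of (b).* Take $p=1$. Let $W$ have law $\mu$, and obtain $W'$ by adding to its $x$-component an independent variable with density $p_r$. Then $\beta_r(W')=\mathbb E[\beta(W)\mid W']$, and so

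$$\Theta(0)-\Theta(r)=\mathbb E|\beta(W)-\beta_r(W')|^2\le\mathbb E|\beta(W)-\bar\beta(W')|^2 .$$

By uniform continuity of $\bar\beta$, the square root of the right side is at most $\|\beta-\bar\beta\|_{L^2(\mu)}$ plus a quantity that tends to zero with $r$, uniformly in $\mu$. Now (9), (12) and $I\le C$ give

$$H(0)-H(r^2)\le\int_0^{2r}sR\,ds+rI\le C\big(\|\beta-\bar\beta\|_{L^2(\mu)}+\varpi(r)\big).$$

The left side is the relative entropy of the probability density $p_{r^2}(x-x')\rho(x_0,x)$ with respect to $p_{r^2}(x-x')\rho_{r^2}(x_0,x')$. The $(x_0,x)$-marginals of these densities are $\rho$ and $\rho_{2r^2}$. Pinsker's inequality completes the proof. ■

*Proof of (i) ⇒ (ii) in Theorem 1.2:* Let $Y(t)=(t,X(t))$ modulo $2\pi$, and let

$$\mu=\mathbb E\int_0^\infty e^{-t}\delta_{Y(t)}\,dt.$$

Let $\beta(z)$ be the density of $\mathbb E\int_0^\infty e^{-t}\beta(t)\delta_{Y(t)}\,dt$ with respect to $\mu$. Itô's formula gives (6) with $\alpha=1$ and with $\nu$ the law of $Y(0)$.

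The discounted occupation measure of $(t,X(t))$ on $\mathbb R_+\times\mathbb R^d$ projects onto $\mu$. It therefore has a density whose periodization is a constant multiple of $\rho$. Since $\sum y_j^p\le(\sum y_j)^p$ for $y_j\ge0$, this density has $L^p$ norm at most $C$. Hölder's inequality gives (ii) with $q=p/(p-1)$. ■

*Proof of (ii) ⇒ (iii):* This is Krylov's argument [13], and it does not use (5). Choose uniformly bounded Lipschitz functions $b_n\to b$ in $L^q_{\rm loc}$. Let $X_n=x+V_n+Z$ solve (2) with drift $b_n$.

The processes $V_n$ are uniformly Lipschitz, so along a subsequence $(V_n,Z)$ converges in law to some $(V,Z)$. Independence of the future increments of $Z$ from the past of $(V_n,Z)$ passes to the limit. Hence $Z$ is a Lévy process in the filtration of $(V,Z)$, and (ii) applies to $X=x+V+Z$ as well as to each $X_n$.

Fix $T$. By (ii) and tightness, $\mathbb E\int_0^T|b_j-b|(s,X_n(s))\,ds\to0$ as $j\to\infty$, uniformly in $n$, and the same holds for $X$. For fixed $j$, the functional

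$$\sup_{t\le T}\Big|V(t)-\int_0^tb_j(s,x+V(s)+Z(s))\,ds\Big|$$

is bounded and continuous on the paths under consideration. Letting $n\to\infty$ and then $j\to\infty$ shows that $V(t)=\int_0^tb(s,X(s))\,ds$. ■

## III. Existence of a Strict Optimal Control

We will show that every extreme point of the set of optimal measures is strict. This requires perturbing a randomized measure by a *bounded* relative density, although the closed-loop equation is not known to have a unique solution. The next lemma obtains boundedness by switching the perturbation off as the relative density approaches $0$ or $2$.

*Lemma 3.1:* Let the probability density $\rho$ and the drift $\beta$ satisfy (6) with $\alpha=0$. Let $e:E\to\mathbb R^d$ be Borel, and assume $|\beta|,|e|\le B$. For each $\varepsilon\in(0,1)$ there are Borel functions $0\le h\le2$ and $0\le k\le1$ with $\int h\rho\,dz=1$ such that

$$\int\big[h\,(Lf+\beta\cdot\nabla f)+\varepsilon k\,e\cdot\nabla f\big]\rho\,dz=0,\qquad f\in\mathscr D,\tag{13}$$

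and

$$\int(1-k)\rho\,dz\le\int|h-1|\,\rho\,dz+C\sqrt\varepsilon .\tag{14}$$

*Proof:* Let $\rho_n$, $\beta_n\rho_n$ and $e_n\rho_n$ be the convolutions of $\rho$, $\beta\rho$ and $e\rho$ with the heat kernel of $E$ at time $1/n$. Put $A_n=L+\beta_n\cdot\nabla$, so that $\int\rho_nA_nf\,dz=0$. Choose $\delta_n>0$ with $\delta_n(1+|\nabla\log\rho_n|)\le1/n$. Let $\phi(y)=(1-|y-1|)^+$.

*Step 1: an auxiliary equation.* Fix $n$ and $\delta'>0$. On the Sobolev space $H^1(E)$ define the bounded bilinear form

$$\mathscr E(h,f)=\int\rho_n\big(\delta_n\nabla h\cdot\nabla f+\delta'\,\partial_0h\,\partial_0f\big)\,dz-\langle\rho_nh,A_nf\rangle .$$

It vanishes if either argument is constant. For a smooth nondecreasing $\chi$ with bounded derivative, we claim that

$$\langle\rho_nh,A_n\chi(h)\rangle\le0.\tag{15}$$

By density, assume that $h$ is smooth. Let $\Xi'(y)=y\chi'(y)$. For fixed $z$, the function $\Xi(h)-h(z)\chi(h)$ attains its minimum at $z$. The maximum principle gives $hA_n\chi(h)\le A_n\Xi(h)$, and integration against $\rho_n$ proves (15).

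With $\chi(y)=y$, (15) shows that $\mathscr E$ is coercive modulo constants. By the Lax–Milgram theorem, each $\tilde h\in L^2(E)$ determines a unique $h\in H^1(E)$ with $\int h\rho_n\,dz=1$ and

$$\mathscr E(h,f)=\varepsilon\int\phi(\tilde h)\,\rho_n\,e_n\cdot\nabla f\,dz,\qquad f\in H^1(E).$$

The map $\tilde h\mapsto h$ is continuous on $L^2$ and has range bounded in $H^1$. Schauder's theorem provides a fixed point $h$.

Test the equation with $f=\chi(h)$, where $\chi=0$ on $[0,2]$ and $\chi'>0$ elsewhere. The right side vanishes because $\phi\chi'=0$. By (15), $\chi(h)$ is constant. Since $\int h\rho_n\,dz=1$, it follows that $0\le h\le2$.

Testing with $f=h$ bounds $\|\nabla h\|_2$ and $\sqrt{\delta'}\,\|\partial_0h\|_2$ independently of $\delta'$. The equation also shows that each Fourier coefficient in $x$ of $\rho_nh-\delta'\rho_n\partial_0h$ is bounded in $H^1(\mathbb T)$. Hence, as $\delta'\to0$, a subsequence of the fixed points converges in $L^2$ to some $h_n$ with $0\le h_n\le2$.

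The probability density $w_n=h_n\rho_n$ satisfies

$$\int\big[(L+\delta_n\Delta)f+\beta_n'\cdot\nabla f\big]w_n\,dz=0,\qquad \beta_n'=\beta_n+\delta_n\nabla\log\rho_n+\varepsilon e_n\frac{\phi(h_n)}{h_n},\tag{16}$$

with the convention $0/0=0$. Note that $0\le\phi(h_n)/h_n\le1$.

*Step 2: passage to the limit.* Along a subsequence, $h_n\to h$ and $\phi(h_n)\to k$ weakly* in $L^\infty$. The functions $\rho_n$, $\beta_n\rho_n$ and $e_n\rho_n$ converge in $L^1$. Therefore (16) yields (13), and $\int h\rho\,dz=1$. Since $1-\phi(h_n)=|h_n-1|$,

$$\int(1-k)\rho\,dz=\lim_n\|w_n-\rho\|_1\le\int|h-1|\rho\,dz+\limsup_n\|w_n-h\rho\|_1 .$$

It remains to estimate the last term. By (16), the $x_0$-marginal of $w_n$ is uniform. Each Fourier coefficient of $w_n$ in $x$ is thus bounded by $1$ and, again by (16), is Lipschitz in $x_0$ uniformly in $n$. It follows that $P_sw_n\to P_s(h\rho)$ in $L^1$ for every $s>0$.

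The exponent $\psi(\xi)+\delta_n|\xi|^2$ satisfies (5), and $|\beta_n'|\le2B+1$. Apply Proposition 2.1(b) to $w_n$, and let $n\to\infty$ and then $r\to0$. Using $w_n\le2\rho_n$ and (7), we obtain

$$\limsup_n\|w_n-h\rho\|_1^2\le C\limsup_n\|\beta_n'-\bar\beta\|_{L^2(w_n)}\le C\big(\|\beta-\bar\beta\|_{L^2(\rho)}+\varepsilon\big).$$

Continuous functions $\bar\beta$ are dense in $L^2(\rho)$, so (14) follows. ■

*Proposition 3.2:* If $\mu\in\mathscr K$ is not strict, then the space

$$\mathscr T=\Big\{\varphi\in L^\infty(\mu):\int\varphi\,Af\,d\mu=0\text{ for all }f\in\mathscr D\Big\}$$

is infinite-dimensional.

*Proof:* Write $\mu=\mu_E(dz)\eta(z,du)$ and $\beta(z)=\int b(z,u)\eta(z,du)$. By Proposition 2.1, $\mu_E$ has a density $\rho$.

Countably many continuous functions $U\to[0,1]$ separate points. For one of them, say $\gamma_0$, the set $\Gamma$ of those $z$ at which $\gamma_0$ is not $\eta(z,\cdot)$-almost surely constant has positive $\mu_E$-measure. Put

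$$\gamma(z,u)=\gamma_0(u)-\int\gamma_0\,d\eta(z,\cdot),\qquad e(z)=\int\gamma(z,u)\,b(z,u)\,\eta(z,du).$$

Let $\mathscr N(\rho)$ be the space of pairs $(h,k)\in L^\infty(\rho)^2$, with $k=0$ off $\Gamma$, that satisfy (13) with $\varepsilon=1$. The map $(h,k)\mapsto h+k\gamma$ is an injection of $\mathscr N(\rho)$ into $\mathscr T$. Suppose, for a contradiction, that $\mathscr N(\rho)$ is finite-dimensional.

We first reduce to the case in which $(h,0)\in\mathscr N(\rho)$ only for constant $h$. The set $\{h\ge0:(h,0)\in\mathscr N(\rho)\}$ is a closed, pointed, finite-dimensional cone containing $1$. It therefore has an extreme ray spanned by some $h_0$ with $\int h_0\rho\,dz=1$ and $\int_\Gamma h_0\rho\,dz>0$.

Multiplication by $h_0$ embeds $\mathscr N(h_0\rho)$ in $\mathscr N(\rho)$. If $(h,0)\in\mathscr N(h_0\rho)$ and $|h|\le1$, then both $(1+h)h_0$ and $(1-h)h_0$ lie in the cone. By extremality, $h$ is constant $h_0\rho$-almost everywhere. Replacing $\rho$ by $h_0\rho$ achieves the reduction.

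Finite-dimensionality now gives a constant $C_0$ such that

$$\Big\|h-\int h\rho\,dz\Big\|_{L^1(\rho)}\le C_0\|k\|_{L^1(\rho)},\qquad(h,k)\in\mathscr N(\rho).$$

Let $g$ be any Borel function with $|g|\le1_\Gamma$. Lemma 3.1, applied with $ge$ in place of $e$, gives $(h_\varepsilon,\varepsilon k_\varepsilon g)\in\mathscr N(\rho)$. Then $\|h_\varepsilon-1\|_{L^1(\rho)}\le C_0\varepsilon$. By (14), $k_\varepsilon g\to g$ in $L^1(\rho)$ as $\varepsilon\to0$.

Every such $g$ thus belongs to the finite-dimensional space of second components of $\mathscr N(\rho)$. This is impossible, because $1_\Gamma\rho\,dz$ is nonzero and has no atoms. ■

*Proof of (i) ⇒ (iv) in Theorem 1.2:* The set $\mathscr K$ is compact, and the cost and constraint functionals are lower semi-continuous. The optimal measures therefore form a nonempty compact convex set. Let $\mu$ be an extreme point of it.

The functions $1,c,F_1,\dots,F_m$ are $\mu$-integrable. If $\mu$ were not strict, Proposition 3.2 would give a nonzero $\varphi\in\mathscr T$, with $|\varphi|\le1$, that is orthogonal to all of them. Both $(1+\varphi)\mu$ and $(1-\varphi)\mu$ would then be optimal, contradicting extremality. ■

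The arguments of Sections II and III remain valid when the variable $x_0$ is deleted, in which case the parameter $\delta'$ is not needed. This proves the first assertion of Theorem 1.3.

## IV. Necessity of the Condition

Suppose now that Condition 1.1 fails. There are $\xi_k$ with $|\xi_k|\to\infty$ and $\operatorname{Re}\psi(\xi_k)=o(|\xi_k|)$. By subadditivity of $\sqrt{\operatorname{Re}\psi}$, we may round $\xi_k$ to a point of $\mathbb Z^d$. After changing signs and passing to a subsequence, there is a coordinate vector $v$ with $v\cdot\xi_k\ge|\xi_k|/\sqrt d$.

Let $\xi_{0,k}$ be an integer nearest to $\operatorname{Im}\psi(\xi_k)$, and put $\omega_k=(\xi_{0,k},\xi_k)$. Then $\Psi(\omega_k)=o(|\xi_k|)$. Subadditivity of $\sqrt{|\Psi|}$ gives

$$\Psi(j\omega_k+\zeta)=o(|\xi_k|)\qquad\text{for fixed } j\in\mathbb Z,\ \zeta\in\mathbb Z^{1+d}.\tag{17}$$

Thus a drift in the direction $v$ moves the phase $\theta_k(z)=\omega_k\cdot z\in\mathbb T$ much faster than the noise does.

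Fix $a,T>0$. Call a progressively measurable pair $(Y,\beta)$ with values in $E\times[-1,1]$ *admissible* if

$$f(Y(t))-\int_0^t\big[Lf(Y(s))+a\beta(s)\,v\cdot\nabla f(Y(s))\big]\,ds$$

is a martingale on $[0,T]$ for every $f\in\mathscr D$.

*Lemma 4.1:* Let $\Phi$ be continuous on $E\times\mathbb T$, and let $\bar\Phi(z)$ be its average in the second variable. There are numbers $\epsilon_k(\Phi)\to0$ such that, for all admissible pairs and all $0\le s\le t\le T$,

$$\Big|\,\mathbb E\Big[\int_s^t\big(\Phi(Y,\theta_k(Y))-\bar\Phi(Y)\big)\beta\,dr\ \Big|\ \mathscr F_s\Big]\Big|\le\epsilon_k(\Phi).$$

*Proof:* By uniform approximation it suffices to consider $\Phi(z,\theta)=e^{i(\zeta\cdot z+j\theta)}$ with $j\ne0$. Let $\omega=(\xi_0,\xi)=j\omega_k+\zeta$. For large $k$, apply the martingale property to $f(z)=e^{i\omega\cdot z}/(ia\,v\cdot\xi)$. The conditional expectation is then bounded in modulus by

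$$\frac{2+T|\Psi(\omega)|}{a\,|v\cdot\xi|},$$

which tends to zero by (17). ■

The lemma says that the flux generated by the control is asymptotically the same through all phases. If the drift is prescribed to be positive at some phases and negative at others, this flux must nearly vanish. We place such barriers at infinitely many scales.

*Theorem 4.2:* Suppose Condition 1.1 fails, and let $a,T,\varepsilon>0$. There are disjoint open sets $O^+,O^-\subset E$, whose union has a Lebesgue null complement $S$, with the following property. If an admissible pair satisfies, $dt\times d\mathbb P$-almost everywhere,

$$\beta(t)=1\ \text{ when }Y(t)\in O^+,\qquad\beta(t)=-1\ \text{ when }Y(t)\in O^-,\tag{18}$$

then

$$\mathbb E\int_0^T|\beta(t)|\,dt\le\varepsilon T .$$

*Proof:* We construct disjoint compact sets $Q_n^+$ and $Q_n^-$, each increasing in $n$, and continuous functions $g_n$, such that

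$$\pm g_n>1\ \text{ on }Q_n^\pm,\qquad \Big|\mathbb E\int_0^Tg_n(Y)\beta\,dt\Big|\le(1-2^{-n})\varepsilon T\tag{19}$$

for all admissible pairs. Start with $Q_0^\pm=\emptyset$ and $g_0=0$. Let $S_n$ be the complement of $\operatorname{int}Q_n^+\cup\operatorname{int}Q_n^-$. Fix continuous functions $q^\pm\ge0$ on $\mathbb T$, each of mean one, with $q^\pm(\theta)=0$ unless $\pm\cos\theta>1/2$.

Given stage $n$, choose open sets $N^\pm\supset Q_n^\pm$ with $\pm g_n>1$ on $\overline{N^\pm}$. These closures are disjoint. Choose a continuous $\chi:E\to[0,1]$ that vanishes on $Q_n^+\cup Q_n^-$ and equals $1$ off $N^+\cup N^-$. With $M=2\|g_n\|_\infty+4$ and an index $k$ to be chosen, set

$$Q_{n+1}^\pm=Q_n^\pm\cup\{z\notin N^\mp:\ \pm\cos\theta_k(z)\ge1/2\},\qquad g_{n+1}=g_n+M\chi\cos\theta_k .$$

The two new sets are compact and disjoint. On $Q_n^+$ we have $g_{n+1}=g_n>1$. At a point added to $Q_n^+$ that lies in $N^+$, we have $g_{n+1}\ge g_n>1$. At every other added point $\chi=1$, so $g_{n+1}\ge2$. The argument for $Q_{n+1}^-$ is symmetric.

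Choose $k$ so large that the errors in Lemma 4.1 are at most $\min(2^{-n-1}\varepsilon T,\,4^{-n})$ for the five functions

$$M\chi(z)\cos\theta,\qquad(y-g_n(z))^+q^-(\theta),\qquad(y-g_n(z))^-q^+(\theta),\qquad y=\pm1 .\tag{20}$$

The first of these has phase average zero, so (19) holds at stage $n+1$.

We also require $|S_{n+1}|\le\frac34|S_n|$, where $|\cdot|$ denotes Lebesgue measure. To see that this holds for large $k$, note that $S_{n+1}$ omits the points of $S_n\setminus\overline{N^-}$ at which $\cos\theta_k>1/2$. It also omits the points of $S_n\cap\overline{N^-}$ at which $\cos\theta_k<-1/2$. By the Riemann–Lebesgue lemma, the total measure of these two sets tends to $|S_n|/3$.

Let $O^\pm=\bigcup_n\operatorname{int}Q_n^\pm$. These sets are open and disjoint, and $S=\bigcap_nS_n$ is null.

Suppose that (18) holds, and consider stage $n$ with its index $k$. Let $y=\pm1$. If $(y-g_n(z))^+q^-(\theta_k(z))>0$, then $z\notin\overline{N^+}$ and $\cos\theta_k(z)<-1/2$. Hence $z\in O^-$, where $\beta=-1$. In the same way, $(y-g_n)^-q^+(\theta_k)$ is positive only on $O^+$, where $\beta=1$. Lemma 4.1, applied to the last four functions in (20), therefore gives

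$$\mathbb E\Big[\int_s^t\big(y-g_n(Y)\big)\beta\,dr\ \Big|\ \mathscr F_s\Big]\le2\cdot4^{-n}.$$

Let $\sigma$ be a $\{-1,1\}$-valued process that is constant on each of the $2^n$ dyadic subintervals of $[0,T]$, with value measurable at the left endpoint. Summing the last inequality over these intervals and using (19), we get

$$\mathbb E\int_0^T\sigma\beta\,dt\le\varepsilon T+2^{1-n}.$$

The same $\sigma$ qualifies at every later stage, so the left side is at most $\varepsilon T$.

Finally, let $\sigma_n$ be the sign of the average of $\beta$ over the preceding dyadic interval of generation $n$. Take $\sigma_n=1$ on the first interval and whenever that average is zero. By Lebesgue's differentiation theorem, $\sigma_n\beta\to|\beta|$ almost everywhere. Dominated convergence completes the proof. ■

*Proof of (iii) ⇒ (i) and (iv) ⇒ (i) in Theorem 1.2:* Suppose Condition 1.1 fails, and apply Theorem 4.2 with $\varepsilon<1$.

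Let $b=av$ on $O^+$ and $b=-av$ elsewhere, extended periodically. A solution of (2) on $[0,T]$, from any initial point, would give an admissible pair satisfying (18) with $|\beta|\equiv1$. This is impossible, so (iii) fails.

Next take $U=\{-1,1\}$, $b(z,u)=auv$ and $m=0$. Choose a smooth cost $c\ge0$ such that $c(\cdot,1)$ is positive exactly on $O^-$ and $c(\cdot,-1)$ is positive exactly on $O^+$.

The value of (3) is zero. Indeed, choose smooth $\beta_n:E\to[-1,1]$ equal to $\pm1$ on $Q_n^\pm$. The Feller process with generator $L+a\beta_nv\cdot\nabla$ has an invariant probability $\pi_n$ on the compact space $E$. Then

$$\mu_n(dz\times\{u\})=\tfrac12\big(1+u\beta_n(z)\big)\,\pi_n(dz)$$

belongs to $\mathscr K$. For $\delta>0$, the compact set $\{c(\cdot,\pm1)\ge\delta\}$ lies in $Q_n^\mp$ for large $n$. Hence $\int c\,d\mu_n\le\delta$ for large $n$.

A strict optimal measure would give a stationary strict solution of zero cost. That solution would satisfy (18) with $|\beta|\equiv1$, contradicting Theorem 4.2. Thus (iv) fails. ■

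*Completion of the proof of Theorem 1.3:* Suppose (4) holds and Condition 1.1 fails. Along a subsequence, $\operatorname{Im}\psi(\xi_k)/(v\cdot\xi_k)$ converges to a finite number $a_0$. The exponent of $Z(t)+a_0vt$ at $\xi_k$ is then $o(|\xi_k|)$.

For this process, (17) holds with $\omega_k=(0,\xi_k)$, and the whole construction takes place on $\mathbb T^d$. In terms of $Z$, it gives autonomous counterexamples with the two drifts $(a_0\pm a)v$. ■

*Remark 4.3:* The amplitude $a$ and the horizon $T$ may be arbitrarily small. In the control problem just constructed, every optimal measure gives mass at least $1-\varepsilon$ to $S\times U$. No strict solution has zero cost on $[0,T]$, even if its control depends on the whole past and on additional randomness.

## V. Examples of Controlled Processes

EXAMPLE 5.1: DIFFUSIONS WITH JUMPS

Let $Z$ be the sum of $\sigma W$, for a constant matrix $\sigma$ and a Brownian motion $W$, and an independent compound Poisson process. The jumps contribute a bounded term to $\psi$. Condition 1.1 therefore holds exactly when $\sigma\sigma'$ is nonsingular.

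EXAMPLE 5.2: STABLE AND CAUCHY NOISE

Let $Z$ be a stable process of index $\alpha$ whose law is not carried by a hyperplane. Then $\operatorname{Re}\psi(\xi)\asymp|\xi|^\alpha$, and Condition 1.1 holds exactly when $\alpha\ge1$. The case $\alpha=1$ includes asymmetric Cauchy processes and those with independent coordinates.

The condition also holds for the purely atomic Lévy measure $\sum_{n\ge1}2^n\delta_{2^{-n}}$ on $\mathbb R$. In all cases it is preserved when an arbitrary independent Lévy process is added to $Z$.

EXAMPLE 5.3: UNBOUNDED VARIATION IS NOT ENOUGH

Let $d=1$, and let $Z$ be the symmetric pure jump process with Lévy measure

$$\frac{1_{\{|y|<1\}}\,dy}{y^2\log(e/|y|)}.$$

Its paths have unbounded variation. Since $\psi(\xi)\asymp|\xi|/\log|\xi|$ at infinity, its transition densities are smooth. Nevertheless, Condition 1.1 fails. For every $a>0$ there is a Borel drift $b(x)$ with values $\pm a$ for which (2) has no solution on $[0,1]$ from any initial point.

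EXAMPLE 5.4: A LARGE INDEX IS NOT ENOUGH

Let $d=1$, $1<\alpha<2$, $y_n=2^{-n!}$ and

$$\psi(\xi)=|\xi|^{1/2}+\sum_{n\ge1}y_n^{-\alpha}\big(1-\cos y_n\xi\big).$$

This symmetric process has smooth transition densities and Blumenthal–Getoor index $\alpha$. At $\xi=2\pi/y_n$, the first $n$ terms of the series vanish and the sum of the others tends to zero. Condition 1.1 thus fails, although $\alpha$ may be arbitrarily close to $2$.

## VI. Concluding Remarks

For additive Lévy noise, one inequality on the characteristic exponent decides whether convexity can be dropped from all the periodic long-term average problems of Section I-A. The same inequality decides whether every bounded Borel feedback $b(t,x)$ can be implemented. Neither answer depends on the size of the drift bound.

The negative result on long-term average control concerns stationary solutions, which are the ones described by the linear program. It makes no assertion about non-stationary strict controls whose cost rate vanishes only asymptotically. Uniqueness for (2) is not claimed. For autonomous data and noise violating (4), only the sufficiency of Condition 1.1 has been proved.

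The proofs use the translation invariance of the noise. Controlled jump kernels are not covered, and integral estimates of Krylov type can fail when the kernel depends measurably on the state [10].
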